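# The Least Dimension of Zipfian Co-occurrence Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how many dimensions a word embedding needs in order to retain the generalized Zipf's law. We consider tables of logarithmic co-occurrence frequencies on $n$ words, in which every target obeys Zipf's law at all $n$ ranks and no two targets have the same top context. For fixed $\delta>0$, no such table can be embedded with vanishing entrywise error in dimension $(1-\delta)\ln^2 n$. When $n$ is a power of two, we construct a symmetric table that can be so embedded in dimension $(1+\delta)\ln^2 n$. For large powers of two and $1\le d\le\frac12\ln^2 n$, we also show that the least error in dimension $d$, over all such tables, has order $\min\{\ln n,(\ln^2 n)/d\}$.

## 1. Introduction

Many word embeddings can be viewed as low-rank factorizations of a table of logarithmic co-occurrence frequencies [7], [8]. In their analysis of additive composition, Tian, Okazaki and Inui [9] proposed that the rows of this table share one shape. By their *generalized Zipf's law*, the $r$-th most frequent context of any target has frequency proportional to $1/r$. They extend the law to the whole lexicon by complementing low frequencies, and then reduce 22,000 dimensions to 200, a number chosen by inspecting singular values.

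However, it is not clear that the law can survive such a reduction. Section 3.1 of [9] suspects that skip-gram vectors lose it at low frequencies, and attributes this to the loss function. In this paper, we ask how many dimensions are needed *whatever the loss function is*. We require that different targets have different most frequent contexts, which we call their *collocates* (Table 1). Some requirement of this kind is necessary, because identical rows need no dimensions at all.

| target | *ice* | *cream* | *hot* | *dog* |
|---|---|---|---|---|
| *ice* | 6 | **12** | 3 | 4 |
| *cream* | **12** | 6 | 4 | 3 |
| *hot* | 3 | 4 | 6 | **12** |
| *dog* | 4 | 3 | **12** | 6 |

Table 1. Symmetric counts $12/r$ with distinct collocates (bold).

Our main result (Section 2) is that the threshold is $\ln^2 n$, with leading constant 1. The lower bound holds for every Zipfian table with distinct collocates. The upper bound holds for a table that we construct when $n$ is a power of two.

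Earlier studies of dimension concern exact rank [15], or a trade-off between bias and variance [16]. Other results concern only the top of each row. Dimension $2k$ suffices to realize all top-$k$ sets [12], and dimension 2 suffices to match top-1 probabilities [6]. With a fixed normalized margin, packing gives lower bounds logarithmic in $n$ [13].

The closest work is on entrywise approximate rank [1], [2], [11]. A positive semidefinite $n\times n$ matrix with entries bounded by 1 is entrywise within $\varepsilon$ of a matrix of rank $O(\varepsilon^{-2}\ln n)$ [2]. Zipfian entries reach $\ln n$, so this gives $O(\varepsilon^{-2}\ln^3 n)$ for a positive semidefinite table. Our construction removes a factor of order $\varepsilon^{-2}\ln n$ and reaches the optimal constant. It is the main contribution; the lower bounds are applications of the trace method of Welch [14] and Alon [1].

For Zipfian tables with distinct collocates, the analysis shows the following.

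(A) Well below the threshold, an embedding that fits the collocates must have a large mean square error on the rest of the table (Section 2.2).

(B) A preference for some contexts that is shared by all targets raises the lower bound (Section 2.2).

(C) Between dimensions $\ln n$ and $\frac12\ln^2 n$, for large powers of two, the least error has order $(\ln^2 n)/d$. It thus decays faster than the rate $d^{-1/2}$ of random projection (Section 2.2).

(D) The threshold is attained with one vector per word, shared between its roles as target and context (Section 3).

## 2. Embeddings of Zipfian Tables

In this section, we formalize the question and state the results. Targets and contexts range over the same lexicon $C$. We write $n:=|C|$ and $h:=\ln n$.

### 2.1 Generalized Zipf's Law

A *Zipfian table* assigns to each target $t$ a bijection $r_t:C\to\{1,\dots,n\}$, and has entries
$$S(c,t):=\ln\frac{n}{r_t(c)}.$$
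Up to a shift depending on $t$, this is $\ln\mathrm{freq}(c,t)$ under the rank form of the complemented law of [9]. The table is *separated* if the contexts of rank 1 are different for different targets.

An *embedding of dimension $d$* is a matrix
$$M(c,t)=\mathbf u_c\cdot\mathbf v_t+\alpha(c)+\beta(t),\qquad \mathbf u_c,\mathbf v_t\in\mathbb R^d,$$
with arbitrary shifts $\alpha$ and $\beta$. Its *error* is $\max_{c,t}|M(c,t)-S(c,t)|$. Thus error $\varepsilon$ means that every frequency is reproduced within a factor $e^{\varepsilon}$. Let $\varepsilon^*(n,d)$ be the infimum of the error over all separated Zipfian tables and all embeddings of dimension $d$.

For a uniformly random rank $r$ and any integer $q\ge1$, we have
$$E[\ln^q(n/r)]\le q!,\qquad \operatorname{Var}(\ln r)\le1. \tag{1}$$
To see this, write $r=\lceil nU\rceil$ with $U$ uniform on $(0,1)$. Then $\ln(n/r)\le-\ln U$, which gives the first bound. The conditional means $m_r:=E[\ln(nU)\mid r]=\int_0^1\ln(r-u)\,du$ satisfy $m_r-m_{r'}\ge\ln r-\ln r'$ for $r>r'$. Hence $\operatorname{Var}(\ln r)\le\operatorname{Var}(m_r)\le\operatorname{Var}(\ln U)=1$.

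### 2.2 Main Result

**Theorem 1.** *Fix $0<\delta<1$ and let $n\to\infty$.*

*(i) If $d\le(1-\delta)\ln^2n$, then $\liminf\varepsilon^*(n,d)\ge(1-\delta)^{-1/2}-1$.*

*(ii) If $d\ge(1+\delta)\ln^2n$ and $n$ runs through powers of two, then $\varepsilon^*(n,d)\to0$. This is achieved with a symmetric table, with $\mathbf u_t=\mathbf v_t$, and with constant shifts.*

We derive (i) here, and prove (ii) in Section 3. Take any Zipfian table, any embedding, and any bijection $\pi$ of $C$. Let $H$ be the mean of $S(\pi(t),t)$ over $t$, and let $\varepsilon_1$ be the mean of $|M-S|$ over the same $n$ pairs. Let $\varepsilon_2$ be the root mean square of $M-S$ over all pairs.

Order the contexts so that the pairs $(\pi(t),t)$ form the diagonal. Let $P$ be the orthogonal projection onto vectors with sum zero, and put $X:=PMP$ and $\rho:=\|PSP\|_F/n$. By (1), $\rho\le1$. The projections remove both shifts, so $X$ has rank at most $d$. Also, $\operatorname{tr}X/n$ is the diagonal mean of $M$ minus its overall mean. Therefore
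$$\operatorname{tr}X/n\ge H-\varepsilon_1-1-\varepsilon_2,\qquad \|X\|_F/n\le\rho+\varepsilon_2 .$$
By the Cauchy–Schwarz inequality for singular values, every square matrix satisfies
$$(\operatorname{tr}X)^2\le\operatorname{rank}(X)\,\|X\|_F^2. \tag{2}$$
We obtain
$$H-1-\varepsilon_1-\varepsilon_2\le\sqrt d\,(\rho+\varepsilon_2). \tag{3}$$
For a separated table, let $\pi(t)$ be the collocate of $t$, so that $H=h$. Then the error is at least
$$\frac{h-1-\sqrt d}{\sqrt d+2}, \tag{4}$$
which proves (i). For example, at $n=22{,}000$, an error of at most $0.1$ requires $d\ge64$.

**(A)** Suppose that the table is separated, $\varepsilon_1=o(h)$, and $1\le d=o(h^2)$. Then (3) forces $\varepsilon_2$ to be at least of order $h/\sqrt d$, which tends to infinity. In this range, no loss function can both fit the collocates and preserve the rest of the table.

**(B)** Let $\bar S(c)$ be the mean of $S(c,t)$ over targets. Then $\rho^2=\operatorname{Var}(\ln r)-\operatorname{Var}(\bar S)$. A shared preference among contexts therefore lowers $\rho$, and (3) demands more dimensions for the same $H$.

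**(C)** Far below the threshold, (4) is not sharp. In Appendix C, we determine the correct order.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently large powers of two $n$ and all $1\le d\le\frac12\ln^2n$,*
$$c_1\min\Big\{\ln n,\frac{\ln^2n}{d}\Big\}\le\varepsilon^*(n,d)\le c_2\min\Big\{\ln n,\frac{\ln^2n}{d}\Big\}.$$
*The lower bound holds for all sufficiently large $n$.*

## 3. Dimension Reduction on the Boolean Cube

In this section, we prove Theorem 1(ii). We identify the lexicon with a vector space $\Omega$ over $\mathbb F_2$, and use matrices of the form $f(c+t)$. All rows of such a matrix are permutations of each other, so only one function has to obey Zipf's law.

### 3.1 Positive Definite Functions

Every $f:\Omega\to\mathbb R$ has an expansion $f=\sum_\chi\hat f(\chi)\chi$ in characters, that is, in homomorphisms $\chi:\Omega\to\{\pm1\}$. We call $f$ *positive definite* (p.d.) if all $\hat f(\chi)\ge0$. Its *size* is the number of nonconstant characters with nonzero coefficient.

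A p.d. function takes its maximum at $0$. Sums, products and exponentials of p.d. functions are p.d., and so are their compositions with linear maps. Indicators of subspaces are p.d. Consequently, a nonnegative function is p.d. if it is constant on each layer of a chain of subspaces and does not increase outwards.

Let $f_{(1)}\ge\dots\ge f_{(n)}$ be the values of $f$. We call $f$ *$\varepsilon$-Zipf* if $|f_{(r)}-\ln(n/r)|\le\varepsilon$ for every $r$. A uniform perturbation of at most $\eta$ changes each $f_{(r)}$ by at most $\eta$.

**(D)** Suppose that $f$ is p.d., $\varepsilon$-Zipf, and of size at most $d$. Choose a ranking $r$ of $\Omega$ that sorts $f$ and has $r(0)=1$. Then $r_t(c):=r(c+t)$ defines a symmetric, separated table. The vectors $\mathbf v_t:=(\hat f(\chi)^{1/2}\chi(t))_{\chi\ne1,\ \hat f(\chi)>0}$ satisfy
$$f(c+t)=\mathbf v_c\cdot\mathbf v_t+\hat f(1),$$
so they embed this table with error at most $\varepsilon$. It therefore suffices to find a p.d. $o(1)$-Zipf function of size at most $(1+\delta)h^2$.

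We use three tools, proven in Appendix A. The first is the sampling argument of Bruck and Smolensky [3].

**Lemma 1.** *A p.d. function $g$ on $\Omega$ is uniformly within $\eta$ of a p.d. function of size at most $\lceil2g(0)^2\eta^{-2}\ln(4|\Omega|)\rceil$.*

**Lemma 2.** *Let $f\ge0$ and $N(x):=\#\{f\ge x\}$. If $\lfloor ne^{-x-\varepsilon}\rfloor\le N(x)\le ne^{-x+\varepsilon}$ for all $x\ge0$, then $f$ is $\varepsilon$-Zipf.*

**Lemma 3.** *Let $m',p\ge0$ be integers and $L:=m'\ln2$. Read $\lambda\in\mathbb F_2^{m'+p}$ as an integer in binary. Then $Z(\lambda):=\max\{L-\ln(1+\lambda),0\}$ is p.d., and*
$$\#\{Z\ge z\}=\begin{cases}\lfloor e^{L-z}\rfloor&(z>0),\\ 2^pe^L&(z\le0).\end{cases} \tag{5}$$

With $p=0$, the function $Z$ obeys Zipf's law exactly, and Lemma 1 approximates it with size $O(L^3/\eta^2)$. We can afford this for $L\approx h^{0.6}$, but not for $L=h$.

### 3.2 A Quadratic Function on Nested Codes

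Fix an integer $p\ge1$, and put $\mu:=2^{-p}$ and $\theta:=1-\mu$. We choose $p$ so that $\theta^{-2}<1+\delta$. Implied constants may depend on $p$. On $\mathbb F_2^k\times\mathbb F_2^k$, define
$$F(w',w''):=\frac{\theta}{2k}\big(V(w')^2+V(w'')^2\big),\qquad V(w):=\sum_{i=1}^k(-1)^{w_i}.$$
This function is nonnegative and p.d. It has size $k(k-1)$ and maximum $\theta k$. Squared overlaps of codewords are familiar from quantum fingerprinting [4].

At a random point, $F/\theta$ is asymptotically exponential, which is the distribution that Zipf's law prescribes. However, large values of $F$ are too rare. We supply them by evaluating $F$ on a nested sequence of linear codes. Put
$$J:=\lceil k^{0.45}\rceil,\qquad \ell:=\theta k/J.$$
The following is proven in Appendix B.

**Lemma 4.** *For all large $k$, there are $\mathbb F_2$-spaces $\{0\}=G_J\subset\dots\subset G_0=G$ and a linear map $\phi:G\to\mathbb F_2^{2k}$ as follows. Write $F$ also for $F\circ\phi$. Put $\Gamma_J:=\{0\}$, $\Gamma_j:=G_j\setminus G_{j+1}$ for $j<J$, and $T_j:=\sum_{\xi\in\Gamma_j}e^{F(\xi)}$. Let $X_j:=F(\xi)$, where $\xi\in\Gamma_j$ is drawn with probability $e^{F(\xi)}/T_j$. Then:*

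*(a) $k\le T_j/T_{j+1}\le k^3$ for $0\le j<J$.*

*(b) $\Pr(|X_j-j\ell|>\ell)\le2k^{-1/2}$ for $0\le j<J$.*

*(c) As $k\to\infty$, $T_0/|G|\to1/\mu$, and the distribution function of $X_0$ converges uniformly to that of an exponential variable with mean $\theta/\mu$.*

Layer $j$ thus supplies values near $j\ell$. We will shift each layer to give it the right weight, and add a multiple of $Z$ to fill the gaps between layers.

Given a large power of two $n$, take $k:=\lfloor(h-h^{0.6})/\theta\rfloor$. Since $T_J=e^{\theta k}$, Lemma 4 gives $\ln|G|=\theta k+O(J\ln k)$. Write $\Omega=G\times\Lambda$ with $\Lambda=\mathbb F_2^{m'+p}$, and take $L$ and $Z$ from Lemma 3. Then $n=|G|e^L/\mu$. With $y:=\ln T_0$, we get
$$L\sim h^{0.6},\qquad y+L=h+o(1). \tag{6}$$
Put $\nu:=h^{-0.58}$. The exponents are chosen so that
$$J\ln k=o(\ell),\qquad\nu\ell\asymp h^{-0.03},\qquad\nu\sqrt k\to0,\qquad\nu L\sim h^{0.02}.$$

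Define weights $\omega_0=\omega_J:=1$ and $\omega_j:=\nu\ell$ for $0<j<J$, and shifts $\sigma_j:=\ln(\omega_jT_0/T_j)$. By (a),
$$0=\sigma_0<\sigma_1<\dots<\sigma_J\le3J\ln k,\qquad y=J\ell+\sigma_J .$$

The innermost layer needs a further correction. For $z\ge0$, put $a(z):=1-e^{-\nu(z+\ell)}$. For large $h$,
$$1/h\le\nu\ell/2\le a(z)\le1,\qquad 0\le(\ln a)'(z)\le1/\ell. \tag{7}$$
Let $i(\lambda)$ be the least integer $i\ge0$ with $\lambda<2^i$, and let $\bar Z(\lambda):=\max\{L-i(\lambda)\ln2,0\}$. Then $|\bar Z-Z|\le\ln2$. Put $\gamma(\lambda):=\ln a(\bar Z(\lambda))$, and define
$$f(\xi,\lambda):=\begin{cases}F(\xi)+\sigma_j+Z(\lambda)/(1+\nu)&(\xi\in\Gamma_j,\ j<J),\\ y+Z(\lambda)+\gamma(\lambda)&(\xi=0).\end{cases}$$

### 3.3 Bounding the Dimension

We can write $f=F+Z/(1+\nu)+R$, where
$$R(\xi,\lambda)=\sigma(\xi)+1_{\xi=0}\Big(\frac{\nu Z(\lambda)}{1+\nu}+\gamma(\lambda)-\ln a(0)\Big).$$
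Here $\sigma(\xi):=\sigma_j$ on $\Gamma_j$ for $j<J$, and $\sigma(0):=\sigma_J+\ln a(0)$.

By (a) and (7), $\sigma(0)-\sigma_{J-1}\ge\ln(k/2)>0$. So $\sigma$ is nonnegative and does not increase outwards along the chain $(G_j)$. The same holds for $\gamma-\ln a(0)$ along the subspaces $\{\lambda<2^i\}$. Hence $R$ and $f$ are nonnegative and p.d. Moreover, $R(0,0)\le\sigma_J+\nu L=O(h^{0.46})$.

Apply Lemma 1 with $\eta=h^{-0.01}$ twice: to $Z/(1+\nu)$ as a function on $\Lambda$, and to $R$ as a function on $\Omega$. The resulting sizes are $O(h^{1.82})$ and $O(h^{1.94})$. Keeping $F$ unchanged, we find that $f$ is uniformly within $o(1)$ of a p.d. function of size at most
$$k(k-1)+O(h^{1.94})=(\theta^{-2}+o(1))h^2\le(1+\delta)h^2 .$$
It remains to show that $f$ is $o(1)$-Zipf.

### 3.4 Verifying Zipf's Law

Let $N_j(x)$ count the points of $\Gamma_j\times\Lambda$ with $f\ge x$. Put $D(x):=e^{y+L-x}$, which is $(1+o(1))ne^{-x}$ by (6). All estimates below are uniform in $x\ge0$, and $z_+:=\max\{z,0\}$.

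Define $\kappa(z):=e^{z-L}\#\{Z\ge(1+\nu)z\}$. By (5), $\kappa(z)=e^z/\mu$ for $z\le0$. For $z>0$,
$$0\le e^{-\nu z}-\kappa(z)\le\min\{e^{z-L},e^{-\nu z}\}\le e^{-\nu L/2}. \tag{8}$$
In particular, $0\le\kappa\le1/\mu$. Summing over $\xi\in\Gamma_j$ and using $e^{\sigma_j-y}T_j=\omega_j$, we get
$$N_j(x)/D(x)=\omega_j\,E[\kappa(x-X_j-\sigma_j)]\qquad(j<J). \tag{9}$$

*The outermost layer.* Let $\kappa_0(z):=e^z/\mu$ for $z\le0$, and $\kappa_0(z):=1$ for $z>0$. By (8),
$$|\kappa(x-X_0)-e^{-\nu x}\kappa_0(x-X_0)|\le\mu^{-1}\min\{1,\nu X_0\}+e^{-\nu L/2}.$$
The right side has expectation $o(1)$ by (c). Let $Y$ be exponential with mean $\theta/\mu$. Since $\kappa_0$ has bounded variation, (c) also gives $E[\kappa_0(x-X_0)]=E[\kappa_0(x-Y)]+o(1)$. Now $E[e^{-Y}]=\mu$, so lack of memory yields
$$E[\kappa_0(x-Y)]=\Pr(Y<x)+\Pr(Y\ge x)\,E[e^{-Y}]/\mu=1 .$$
This identity is a form of the self-decomposability of the exponential law [5]. We conclude that
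$$N_0(x)/D(x)=e^{-\nu x}+o(1). \tag{10}$$

*The middle layers.* Let $0<j<J$. By (b), we have $|X_j+\sigma_j-j\ell|\le2\ell$ outside an event of probability at most $2k^{-1/2}$. The weights sum to at most $\nu k$, so these events affect the sum of (9) by $O(\nu\sqrt k)=o(1)$. Outside them, there are three cases.

- At most five indices have $|x-j\ell|\le2\ell$. They contribute $O(\nu\ell)$.
- If $j\ell>x+2\ell$, then $\kappa\le e^{x-j\ell+2\ell}/\mu$. These indices contribute a geometric sum, which is $O(\nu\ell)$.
- If $j\ell<x-2\ell$, then $\kappa=(1+O(\nu\ell))e^{-\nu(x-j\ell)}+O(e^{-\nu L/2})$.

The last case gives a Riemann sum with step $\ell=o(1/\nu)$, and $\nu ke^{-\nu L/2}\to0$. Using $y-J\ell=o(1/\nu)$, we obtain
$$\sum_{0<j<J}\frac{N_j(x)}{D(x)}=\int_0^{\min\{x,J\ell\}}\nu e^{-\nu(x-s)}\,ds+o(1)=e^{-\nu(x-y)_+}-e^{-\nu x}+o(1). \tag{11}$$

*The innermost layer.* Put $z:=x-y$ and $\zeta:=(1+\ln h)/\ell=o(1)$. Then $N_J(x)=\#\{Z+\gamma\ge z\}$. We claim that
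$$\{Z\ge z-\ln a(z_+)+\zeta\}\subset\{Z+\gamma\ge z\}\subset\{Z\ge z-\ln a(z_+)-\zeta\}. \tag{12}$$
Indeed, a point in either of the first two sets has $Z\ge z_+$. If also $Z\le z_++\ln h$, then $|\gamma-\ln a(z_+)|\le\zeta$ by (7), which gives both inclusions at that point. If $Z>z_++\ln h$, then the point lies in the last two sets, because $a\ge1/h$.

For $z>0$, both thresholds in (12) are positive; when $z\le\zeta$, this follows from $a(\zeta)\to0$. So (5) gives
$$\lfloor e^{-\zeta}a(z)D(x)\rfloor\le N_J(x)\le e^{\zeta}a(z)D(x).$$
For $z\le0$, we use the bound $\#\{Z\ge z'\}\le e^{L-z'}/\mu$, valid for all real $z'$. It gives $N_J(x)\le e^\zeta a(0)D(x)/\mu=o(D(x))$. Put $\tau:=1-e^{-\nu(x-y)_+}$, so that $a(z_+)=\tau+o(1)$. In both cases,
$$\lfloor(\tau-o(1))D(x)\rfloor\le N_J(x)\le(\tau+o(1))D(x). \tag{13}$$

By (10) and (11), the other layers together contribute an integer equal to $(1-\tau+o(1))D(x)$. Adding it to (13), we get
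$$\lfloor(1-o(1))ne^{-x}\rfloor\le\#\{f\ge x\}\le(1+o(1))ne^{-x}.$$
By Lemma 2, $f$ is $o(1)$-Zipf. This completes the proof of Theorem 1. ∎

## 4. Discussion

The square in $\ln^2n$ comes from two features of the law. The top entry of a row is $\ln n$, while the standard deviation of the row is at most 1. After centering, a matrix of rank $d$ can raise its diagonal by at most $\sqrt d$ standard deviations on average. Theorem 1 shows that fitting every other rank costs nothing more to first order.

The scope of the results is limited in several ways. The upper bounds concern specially built tables with equal word frequencies, and the convergence in our proof is slow. They do not say that a given corpus can be embedded in $\ln^2n$ dimensions. We also impose the law at every rank, as in the complemented vectors of [9].

Separation is an idealization, since function words lead many rows of raw counts. Inequality (3) does not need it: if the targets can be matched to distinct contexts of rank at most $r_0$, then $H\ge\ln(n/r_0)$. The leading term of the lower bound is unchanged when $r_0=n^{o(1)}$. Since $\alpha$ is free, one may also read $S$ as shifted point-wise mutual information, in line with [10], where the power law is imposed on $\Pr(c|t)/\Pr(c)$. We have not determined the least dimension for symmetric counts whose word frequencies are themselves Zipfian.

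## Appendices

## A. Tools on the Boolean Cube

### A.1 Proof of Lemma 1

We may assume $g(0)>0$. Draw $s$ characters independently with probabilities $\hat g(\chi)/g(0)$, and let $g'$ be $g(0)$ times their average. Then $g'$ is p.d. and has expectation $g$. At each point, Hoeffding's inequality gives $\Pr(|g'-g|>\eta)\le2\exp(-s\eta^2/(2g(0)^2))$. For the stated $s$, these probabilities sum to at most $1/2$ over $\Omega$. ∎

### A.2 Proof of Lemma 2

We have $r\le N(f_{(r)})\le ne^{-f_{(r)}+\varepsilon}$, so $f_{(r)}\le\ln(n/r)+\varepsilon$. Next, let $x:=\ln(n/r)-\varepsilon$. If $x\ge0$, then $N(x)\ge r$, so $f_{(r)}\ge x$. If $x<0$, the same follows from $f\ge0$. ∎

### A.3 Proof of Lemma 3

The count (5) is immediate. First let $p=0$. For $s>0$, the function $e^{-s\lambda}=\prod_ie^{-s2^i\lambda_i}$ is a product of p.d. functions of single bits. Since
$$Z(\lambda)=\int_0^\infty\big(e^{-s(1+\lambda)}-e^{-s2^{m'}}\big)\frac{ds}{s},$$
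all nonconstant coefficients of $Z$ are nonnegative. So is the constant one, because $Z\ge0$. For $p>0$, the function $Z$ is the product of this function of the lowest $m'$ bits and the indicator of the subspace $\{\lambda<2^{m'}\}$. ∎

## B. Constructing the Nested Codes

Let $\mathcal N$ be a standard normal variable. For uniform $w\in\mathbb F_2^k$ and $0\le s<1$, we have the standard bound
$$E\big[e^{sV(w)^2/(2k)}\big]=E\big[\cosh^k(\sqrt{s/k}\,\mathcal N)\big]\le E\big[e^{s\mathcal N^2/2}\big]=(1-s)^{-1/2}. \tag{14}$$

### B.1 Locating the Layers

Put $B(u):=\frac12(1-u)(1+e^{2\theta u})$, so that $B(0)=1$ and $B(1)=0$. From $e^{-2\theta u}\ge1-2\theta u$, we get
$$B'(u)=\tfrac12e^{2\theta u}\big(2\theta(1-u)-1-e^{-2\theta u}\big)\le-\mu e^{2\theta u}. \tag{15}$$
Let $u_j:=\sqrt{j/J}$ and $b_j:=\lceil kB(u_j)\rceil$. Let $W_j$ consist of the pairs $(w',w'')$ in which both halves vanish outside their first $b_j$ coordinates. Then $\{0\}=W_J\subset\dots\subset W_0=\mathbb F_2^{2k}$.

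Let $Q_j$ be the distribution on $W_j$ proportional to $e^F$. We claim that, for large $k$ and all $j<J$,
$$Q_j(|F-j\ell|>\ell)\le1/k. \tag{16}$$

Write $b:=b_j$. Under $Q_j$, each half is a Curie–Weiss model with $k-b$ spins fixed. It has Hamming weight $i$ with probability proportional to $\binom bi\exp(\theta(k-2i)^2/(2k))$. The logarithm of the ratio between the probabilities of $i+1$ and $i$ is
$$\psi(i)=\ln\frac{b-i}{i+1}-\frac{2\theta(k-2i-1)}k .$$
On the real interval $(-1,b)$, this function runs from $+\infty$ to $-\infty$. For large $k$, it satisfies
$$\psi'\le-\frac4{b+1}+\frac{4\theta}k\le-\frac{2\mu}k .$$
Its unique zero $i^*$ satisfies
$$b=i^*+(i^*+1)e^{2\theta(k-2i^*-1)/k}=kB(1-2i^*/k)+O(1).$$
By (15) and the definition of $b_j$, it follows that $k-2i^*=ku_j+O(1)$. Summing the values of $\psi$, we see that the weight $\lceil i^*\rceil\pm s$ has probability at most $\exp(-\mu s(s-1)/k)$, for each integer $s\ge0$.

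Since $j\ell=\theta ku_j^2$, we have $|F-j\ell|\le|V(w')-ku_j|+|V(w'')-ku_j|$. The event in (16) therefore requires $s\ge\ell/4-O(1)$ in one of the halves. As $\ell^2/k\asymp k^{0.1}$, a union bound over the weights proves (16).

### B.2 Proof of Lemma 4

We construct the spaces from $j=J$ downwards, keeping $\phi(G_j)\subset W_j$. Suppose that $G_{j+1}$ is given. Let $A:=\sum_{i>j}T_i$, and let $M_j$ be the mean of $e^F$ over $W_j$. For $w\in W_j$, put
$$\Phi(w):=\sum_{\xi\in G_{j+1}}e^{F(w+\phi(\xi))}.$$
The function $e^F$ is p.d. on $W_j$, and this summation multiplies each of its coefficients by $0$ or $|G_{j+1}|$. So $\Phi$ is p.d., and $\Phi\le\Phi(0)=A$. In particular, its mean satisfies $|G_{j+1}|M_j\le A$.

Let $q$ be the least integer with
$$\bar T:=(2^q-1)|G_{j+1}|M_j\ge k^2A .$$
Then $2^q\ge k^2$, and minimality gives $\bar T\le2k^2A+A$. Put $G_j:=\mathbb F_2^q\times G_{j+1}$. Extend $\phi$ by $\phi(z,\xi):=\phi'(z)+\phi(\xi)$, where $\phi':\mathbb F_2^q\to W_j$ is a uniformly random linear map. The vectors $\phi'(z)$ with $z\ne0$ are uniform and pairwise independent.

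For $I\subset\mathbb R$, let $T(I)$ be the sum of $e^F$ over the points of $\Gamma_j$ with $F\in I$. Grouped by $z$, this is a sum of pairwise independent terms in $[0,A]$. Its mean is $\bar TQ_j(F\in I)$, so its variance is at most $A\bar T\le\bar T^2/k^2$. By Chebyshev's inequality,
$$|T(I)/\bar T-Q_j(F\in I)|\le k^{-1/2} \tag{17}$$
fails with probability at most $1/k$. We can therefore fix $\phi'$ so that (17) holds simultaneously for $I=\mathbb R$, for $I=\{x:|x-j\ell|>\ell\}$, and for $I=[0,ik^{-1/4}]$ with integers $1\le i\le\sqrt k$.

The first set gives $|T_j/\bar T-1|\le k^{-1/2}$. By induction, $T_{j+1}\le A\le2T_{j+1}$, so (a) follows for large $k$. The second set, together with (16), gives (b).

For (c), take $j=0$. By the central limit theorem, $F$ at a uniform point of $W_0$ converges in distribution to an exponential variable with mean $\theta$. Applying (14) with some $s\in(\theta,1)$ shows that $e^F$ is uniformly integrable. Hence $M_0\to1/\mu$, and the law of $F$ under $Q_0$ converges to the law with density $(\mu/\theta)e^{-\mu x/\theta}$ on $x\ge0$.

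Since $\bar T=(1-2^{-q})|G|M_0$, we get $T_0/|G|\to1/\mu$. The endpoints $ik^{-1/4}$ form a grid whose mesh tends to zero and whose range tends to infinity. By (17) and monotonicity, the distribution function of $X_0$ converges uniformly to the stated continuous limit. ∎

## C. Proof of Theorem 2

### C.1 The Lower Bound

We apply (2) to an entrywise power, as in [1]. Let $M$ embed a separated table with error $\varepsilon$, and put the collocates on the diagonal. Set $\Delta:=\max\{\varepsilon,1\}$ and $q:=\lceil\Delta\rceil\le2\Delta$. We show that
$$350\,\Delta(d+3\Delta)\ge h^2. \tag{18}$$
This is clear if $\Delta>h/2$, so assume otherwise.

The matrix $M$ has rank at most $d+2$. By counting monomials, its entrywise $q$-th power has rank at most
$$\binom{d+1+q}{q}\le\Big(\frac{e(d+1+q)}q\Big)^q .$$
The diagonal entries of $M$ are at least $h/2$. By (1) and Minkowski's inequality, the mean of $M(c,t)^{2q}$ is at most $(2q+\Delta)^{2q}\le(4q)^{2q}$. So (2) gives
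$$\frac{e(d+1+q)}q\ge\Big(\frac h{8q}\Big)^2 .$$
Since $q\le2\Delta$ and $128e<350$, this proves (18).

It follows that $\Delta\ge\frac1{700}\min\{h,h^2/d\}$. If $\varepsilon\ge1$, we are done. If $\varepsilon<1$, then $\min\{h,h^2/d\}\le700$, whereas (4) gives $\varepsilon\ge0.4$ for large $h$ and $d\le h^2/2$. The lower bound follows in both cases.

### C.2 The Upper Bound

We combine two kinds of blocks. All constants in this subsection are absolute.

First, for every $m_0\ge1$, there is a p.d. function $f_0$ on $\mathbb F_2^{m_0}$ of size $O(m_0^2)$ such that
$$0\le(f_0)_{(r)}-\ln(2^{m_0}/r)\le2\quad\text{for all }r. \tag{19}$$
For large $m_0$, take the function of reduced size from Section 3 with $p=1$, and add 1. For the finitely many remaining $m_0$, take $Z$ with $p=0$.

Second, for every $b\ge1$, there is a nonnegative p.d. function $g$ on $\mathbb F_2^b$ of size at most $8b^2$, such that $g(0)=b\ln2$ and the mean of $e^g$ is at most $e$. To see this, draw $4b$ characters uniformly and independently, and let $g$ be $b\ln2$ times the square of their average. The point $0$ contributes exactly 1 to the mean of $e^g$. At any other point, the characters are independent uniform signs, so (14) gives $E[e^g]\le\sqrt2$. Since $1+\sqrt2<e$, some choice works.

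Now let $n=2^m$ and $1\le m_0\le m$. Split the $m$ bits into one block of length $m_0$ and $s:=\lceil m/m_0\rceil-1$ further blocks of lengths $m_1,\dots,m_s\le m_0$. Put $H_i:=m_i\ln2$. Let $f:=f_0+g_1+\dots+g_s$, where each summand acts on its own block and each $g_i$ is of the second kind. Then $f$ is nonnegative, p.d., and of size at most $C_0mm_0$ for a constant $C_0$.

By (19), $\#\{f_0\ge x\}\le e^{2+H_0-x}$ for all real $x$. Summing over the other blocks gives
$$\#\{f\ge x\}\le e^{s+2}ne^{-x}.$$
Conversely, let $0\le x\le h$. Choose the largest $j\le s$ for which $x':=x-H_1-\dots-H_j$ is nonnegative. Then $x'\le H_0$. Set blocks $1,\dots,j$ to zero, leave the later blocks free, and require $f_0\ge x'$. This gives
$$\#\{f\ge x\}\ge\lfloor e^{H_0-x'}\rfloor\,e^{H_{j+1}+\dots+H_s}\ge\tfrac12ne^{-x}.$$
For $x>h$, the lower bound required by Lemma 2 is zero. Hence $f$ is $(s+2)$-Zipf.

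If $d\ge C_0m$, take $m_0:=\min\{m,\lfloor d/(C_0m)\rfloor\}$. By Section 3.1, we get $\varepsilon^*(n,d)\le m/m_0+2=O(h^2/d)$, using $d\le h^2/2$. For every $d$, the zero matrix has error $h$. This covers $d<C_0m$ and completes the proof. ∎
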